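\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Task-by-Task AI Delegation Can Make Deskilling Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who delegates to AI gives up practice, and the lost skill invites more delegation. Huang and Vishnoi showed that, with one skill and one delegation level, a monotone curve separates the learners who reach mastery from those who collapse. We study their dynamics when each task has its own delegation level, tasks share skills, and AI skill varies across tasks. The behavior depends on how forgetting works.

If decay acts only through the score on the delegated task, or each task uses one skill, every trajectory converges. Apart from finitely many values of AI skill, the outcome can then be computed for almost every initial state. Suppose instead that a positive fraction of the decay acts on individual skills, as all of it does in their two-skill model. Then, for all rational rates, a suitably designed family of tasks with at most two skills each simulates a universal computer. Acceptance leads to mastery of every skill and rejection to the loss of every skill. For this family no algorithm separates the two basins, and the volume of the collapse basin is not computable. Prediction remains undecidable under Brownian noise of any fixed intensity in the log-odds of delegation. These statements use exact parameters. With finite precision, prediction is PSPACE-hard, and nonconvergence occurs on an open set of parameters.
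\end{abstract}

\tableofcontents

\section{Introduction}

AI assistance can raise performance while it is available and lower it once it is withdrawn \cite{Bastani}. Huang and Vishnoi \cite{HV} explain how such a loss can become permanent. In their model, skill grows with practice and decays under delegation, and delegation rises whenever the AI outperforms the learner. Almost every learner ends in mastery or in collapse, and a monotone separatrix divides the two basins. They propose a corresponding method of prediction: fit the parameters, compute the separatrix, and check on which side the learner lies.

Their learner has a single level of reliance. But AI is good at some tasks and poor at others \cite{DellAcqua}, so a learner who responds to feedback has reason to rely on it selectively. Since tasks draw on common skills, delegating one task changes performance on the others. Uneven AI performance and multiple skills are both examined in \cite{HV}, and two basins are reported in each case, but each variant keeps one delegation level.

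This leaves a basic question: \emph{when reliance adapts task by task, do skills still settle, and can the long-run outcome be predicted from the initial state?}

\paragraph{Related work.}
Tipping points between competence and dependence also appear in other models of individual users and of populations \cite{Park,Krakauer,Frigerio,Lambiotte}. These works study thresholds, bistability and hysteresis. We know of no earlier result on the computability of outcomes in a model of skill and delegation.

Noncomputability is known in other dynamical systems. Examples include systems with piecewise-constant derivatives \cite{AMP} and basins of sinks of smooth flows \cite{GZ}. Andrade, Frongillo and Piliouras \cite{AFP} proved that replicator dynamics in matrix games are Turing complete. Closest to our conclusions, Hirota \cite{Hirota} proved that basin probabilities can be noncomputable for replicator dynamics and for multiplicative weights. Thus the fact that multiplicative updates can compute is not new.

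In those works the payoffs or the vector field can be chosen for the purpose. Here tasks interact only through skills, skills descend a convex potential, and delegation never directly helps a skill. These constraints are strong enough that one natural forgetting law makes the whole system a gradient flow. The difficulty is to obtain exact computation from the other law, and to make it determine the limit of every skill.

We borrow several ideas. The piecewise-linear motion of large log-odds underlies the link between replicator dynamics and fictitious play \cite{GH}. Counter machines are due to Minsky \cite{Minsky}, and registers that drain until one empties appear in the Waterfall Model \cite{Waterfall}. Our negation gate is the blocking effect of error-driven learning \cite{RW}.

\paragraph{Our contributions.}
We extend the model of \cite{HV} to a \emph{curriculum}, a finite family of tasks on shared skills. A parameter $\mu\in[0,1]$ gives the fraction of forgetting that acts on individual skills. With one skill, every $\mu$ gives the original model.
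\begin{itemize}
\item If $\mu=0$, or each task uses one skill, every trajectory converges. For computable parameters, and apart from finitely many values of AI skill, outcomes are computable almost everywhere (Theorem~\ref{thm:convergence}).
\item For all rational rates and every rational $\mu>0$, a curriculum with at most two skills per task simulates any given three-counter machine. Its answer decides between total mastery and total collapse (Theorem~\ref{thm:simulation}).
\item For the same rates and $\mu$, there is one curriculum with no computable separatrix and a noncomputable collapse probability. For it, prediction is undecidable under Brownian noise and PSPACE-hard at finite precision. Nonconvergence occurs on an open set of curricula (Theorem~\ref{thm:hard}).
\end{itemize}
The negative results are worst-case statements about large, specially designed curricula.

\section{Model}

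\paragraph{Skills and tasks.}
The learner has skills $\theta\in[0,1]^n$ and faces $m$ task types. Task $j$ has a frequency $\pi_j>0$, a probability vector $w_j$ of weights on the skills, and an AI skill $a_j\in(0,1)$. The frequencies sum to one. The task \emph{uses} the skills in the support $S_j$ of $w_j$, and every skill is used by some task. We call $(\pi_j,w_j,a_j)_{j\le m}$ a \emph{curriculum}.

The learner's score on task $j$ is $s_j=w_j\cdot\theta$, with loss $(1-s_j)^2$. The AI has loss $(1-a_j)^2$. The learner delegates a fraction $p_j$ of the tasks of type $j$.

\paragraph{Skill update.}
Practice reduces the loss on a task, and delegation causes decay at rate $\Delta>0$. The skill-update potential is
\[
\Phi(\theta,p)=\frac12\sum_j\pi_j\Big[(1-p_j)(1-s_j)^2+\Delta p_j\Big((1-\mu)s_j^2+\mu\sum_{i\in S_j}\theta_i^2\Big)\Big].
\]
At $\mu=0$, forgetting acts through the task score. At $\mu=1$, each skill used by a delegated task decays separately. Write
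\[
F_i=-\partial_{\theta_i}\Phi=\sum_{j:\,i\in S_j}\pi_j\Big[(1-p_j)w_{ji}(1-s_j)-\Delta p_j\big((1-\mu)w_{ji}s_j+\mu\theta_i\big)\Big].
\]
Note that $F_i$ is nonincreasing in every $p_j$.

\paragraph{Dynamics.}
With delegation rate $\kappa>0$, the multiplicative updates of \cite{HV} become
\begin{equation}\label{eq:ode}
\dot\theta_i=\theta_i(1-\theta_i)F_i,\qquad
\dot p_j=\kappa p_j(1-p_j)\big[(1-s_j)^2-(1-a_j)^2\big].
\end{equation}
For $n=m=1$ this is the main system of \cite{HV}. For $n=2$, $m=1$ and $\mu=1$ it is their two-skill extension with equal decay rates, up to a rescaling of constants. Initial states lie in the open cube $(0,1)^{n+m}$. \emph{Mastery} means $(\theta,p)\to(\mathbf1,\mathbf0)$, and \emph{collapse} means $(\theta,p)\to(\mathbf0,\mathbf1)$.

\paragraph{Noise and imprecise parameters.}
Let $z_j=\log(p_j/(1-p_j))$. Given a continuous \emph{disturbance} $\xi$ with $\xi(0)=0$, we replace the second equation in \eqref{eq:ode} by
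\begin{equation}\label{eq:noise}
z_j(t)=z_j(0)+\int_0^t\kappa\big[(1-s_j)^2-(1-a_j)^2\big]\,dt'+\xi_j(t).
\end{equation}
The integrand is the \emph{drift} of task $j$. The choice $\xi=0$ recovers \eqref{eq:ode}, and Brownian $\xi$ gives the Stratonovich analogue of the noisy update in \cite{HV}. Two curricula are \emph{within $\zeta$} if they have the same supports and corresponding parameters differ by at most $\zeta$. All norms are maximum norms.

\section{Theoretical results}

We begin with the cases in which the dynamics are well behaved.

\begin{theorem}[\bf Convergence and computable basins]\label{thm:convergence}
Suppose that $\mu=0$ or that each task uses one skill. Then every trajectory of \eqref{eq:ode} converges to an equilibrium.

Moreover, there is a finite set $\mathcal F$, depending only on $\pi,w,\Delta$, such that the following holds if no $a_j$ lies in $\mathcal F$. For almost every initial state, $p(t)$ converges to a point of $\{0,1\}^m$. If the parameters are computable, an algorithm outputs this point on an open set of initial states of full measure, and never errs. The volume of each basin $\{p(t)\to\sigma\}$, $\sigma\in\{0,1\}^m$, is then computable.
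\end{theorem}

Our main result shows that the behavior changes completely as soon as both hypotheses fail.

A \emph{counter machine} has at most three nonnegative integer counters and a nonempty finite list of instructions. An instruction either jumps, or increments a counter and jumps, or tests a counter and branches, decrementing it if it is positive. The target of a jump or branch is an instruction, \emph{accept}, or \emph{reject}. The input $b$ is placed in the first counter, and the others start at zero. Let $N\le\infty$ be $b+1$ plus the number of instructions executed. For a machine without counters, set $b=0$ and $N=1$. We use the convention $0\cdot\infty=0$.

\begin{theorem}[\bf Adaptive delegation simulates counter machines]\label{thm:simulation}
Let $\kappa,\Delta>0$ and $\mu\in(0,1]$ be rational, and let $M$ be a counter machine. There are a curriculum $\mathcal C$ with algebraic parameters and at most two skills per task, an open rational box $\Theta_0\subset(0.9,1)^n$, vectors $z',z''\in\mathbb Z^m$, and a constant $C_M$ with the following property.

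Take an input $b$, a number $R\ge C_M(b+1)^6$, and any initial state in
\[
\mathcal Q(b,R)=\big\{\theta\in\Theta_0,\ \|z-R(z'+bz'')\|\le1\big\}.
\]
Take any curriculum within $\zeta$ of $\mathcal C$, where $\zeta N^3\le1/C_M$, and any disturbance with $\|\xi(t)\|\le(R+t)^{2/3}/C_M$ for all $t\ge 0$. Then:
\begin{enumerate}
\item If $M$ rejects $b$, the learner collapses. Otherwise every skill stays at least $0.9$ forever.
\item If $M$ accepts $b$, the learner reaches mastery.
\item If $M$ does not halt on $b$, some $p_j(t)$ has lower limit $0$ and upper limit $1$.
\end{enumerate}
\end{theorem}

The curriculum depends only on the machine and on $\kappa,\Delta,\mu$. The input enters through the initial delegation levels.

\begin{theorem}[\bf Limits of prediction]\label{thm:hard}
Let $\kappa,\Delta>0$ and $\mu\in(0,1]$ be rational.
\begin{enumerate}
\item[(i)] There is a curriculum with at most two skills per task such that it, and every sufficiently close curriculum, has a nonempty open set of initial states whose trajectories do not converge.
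\end{enumerate}
There is also one curriculum $\mathcal C$, with algebraic parameters and at most two skills per task, for which the following hold.
\begin{enumerate}
\item[(ii)] No algorithm halts on all rational initial states, answers ``mastery'' on those that reach mastery, and answers ``collapse'' on those that collapse.
\item[(iii)] The probability that a uniformly random initial state collapses is not a computable real number.
\item[(iv)] If $\xi$ is a Brownian motion of any fixed intensity, no algorithm approximates the probability of collapse from a given rational initial state to within $0.48$.
\item[(v)] The following promise problem is PSPACE-hard. The input is $z^0\in\mathbb Z^m$ in binary and an integer $L$ in unary. Decide whether the outcome is mastery or collapse, given that it is one of these and is the same for all curricula within $2^{-L}$ of $\mathcal C$ and all initial states with $\theta\in\Theta_0$ and $\|z-z^0\|\le1$.
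\end{enumerate}
\end{theorem}

Theorem~\ref{thm:convergence} and part (i) give a sharp dichotomy. For rational $\kappa,\Delta,\mu$, all curricula have convergent dynamics if and only if $\mu=0$. For $\mu>0$, convergence is lost already at two skills per task. Part (ii) shows that the prediction method of \cite{HV} cannot extend to all curricula, even when the parameters are known exactly.

\subsection{Overview of the proofs}

\paragraph{Proof overview of Theorem~\ref{thm:convergence}.}
When forgetting acts through scores, the effect of $p_j$ on $\Phi$ and the drift of task $j$ are both monotone functions of $s_j$. Subtracting a linear function of $p$ from $\Phi$ then gives a potential for the joint dynamics.

\paragraph{Proof overview of Theorem~\ref{thm:simulation}.}
The log-odds $z_j$ record cumulative performance differences, so they provide unbounded memory. While they are large, $p$ is near a vertex of the cube, skills are near equilibrium, and $z$ moves at nearly constant velocity. Section~\ref{sec:switch} designs a table of velocities that runs a counter machine. All magnitudes grow geometrically, which makes the relative errors summable.

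Section~\ref{sec:curriculum} realizes the table by a curriculum. A task that depends mainly on one skill and slightly on another responds to the first but causes both to decay. This gives a one-way signal, and it is where $\mu>0$ is needed. Skills that share a practiced task compete for its error signal, which reverses signs. A fixed-point argument makes the velocities exact.

Section~\ref{sec:run} shows that halting moves one skill across a threshold. This flips the tasks that hold the construction in place and drives every skill to $1$ or every skill to $0$.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:convergence}: a joint potential}\label{sec:potential}

\paragraph{The potential.}
Under either hypothesis, the decay term of task $j$ in $\Phi$ is $\Delta p_js_j^2$. Define
\[
L(\theta,p)=\Phi(\theta,p)-\frac12\sum_j\pi_jp_j\big[\Delta a_j^2-(1-a_j)^2\big].
\]
Then $\partial_{\theta_i}L=-F_i$ and
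\[
\partial_{p_j}L=\tfrac12\pi_j(s_j-a_j)\big[\Delta(s_j+a_j)+2-s_j-a_j\big],
\]
while the drift of task $j$ is $-\kappa(s_j-a_j)(2-s_j-a_j)$. Hence each coordinate $v$ of $(\theta,p)$ satisfies $\dot v=-\rho_v\,v(1-v)\,\partial_vL$, where $\rho_v$ is smooth and positive on the closed cube.

Substitute $v=\sin^2(\varphi_v/2)$, and let $\tilde L$ be $L$ in these coordinates. The system becomes $\dot\varphi=-\operatorname{diag}(\rho)\nabla\tilde L$ with $\tilde L$ analytic. By the {\L}ojasiewicz convergence theorem \cite[Theorem 2.2]{AMA}, a bounded trajectory of this form converges to a point when $\rho$ is bounded above and away from zero. The limit is an equilibrium.

\paragraph{Almost every limit has $p$ at a vertex.}
For $\sigma\in\{0,1\}^m$, the function $\Phi(\cdot,\sigma)$ is a strictly convex function of the score vector. Its minimizers on $[0,1]^n$ therefore form a compact set $\Theta_\sigma$ on which each score has a constant value $s_j(\sigma)$. Let $\mathcal F$ consist of all $s_j(\sigma)$ and all $w_j\cdot v$ with $v\in\{0,1\}^n$. Assume that no $a_j$ lies in $\mathcal F$.

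Consider an equilibrium with some $p_j\in(0,1)$. Then $s_j=a_j$, so $\theta_i\in(0,1)$ for some $i\in S_j$. The Hessian of $L$ in $(\theta_i,p_j)$ has a zero diagonal entry and the off-diagonal entry $\pi_jw_{ji}(\Delta s_j+1-s_j)>0$, so it is indefinite. Both first derivatives vanish, so the corresponding block of $\nabla^2\tilde L$ is also indefinite. Thus the Jacobian $-\operatorname{diag}(\rho)\nabla^2\tilde L$ has a positive eigenvalue.

For a $C^1$ diffeomorphism, the points that converge to fixed points having an eigenvalue of modulus greater than one form a null set \cite[Theorem 2]{Lee}. Applied to the time-one map, this shows that almost every limit has the form $(\theta,\sigma)$ with $\sigma\in\{0,1\}^m$.

An interior trajectory cannot converge to a face that strictly repels it. So at such a limit, $F_i\le0$ if $\theta_i=0$, $F_i\ge0$ if $\theta_i=1$, and $F_i=0$ otherwise. By convexity, $\theta\in\Theta_\sigma$. For the same reason, $s_j(\sigma)<a_j$ if $\sigma_j=1$ and $s_j(\sigma)>a_j$ if $\sigma_j=0$. Call $\sigma$ \emph{stable} when these last inequalities hold.

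\paragraph{Computability.}
Let $\sigma$ be stable. Take a small compact neighborhood of $\Theta_\sigma\times\{\sigma\}$ on which each $s_j-a_j$ keeps its strict sign. Since $L$ is affine in $p$, it is minimized on this neighborhood exactly at $\Theta_\sigma\times\{\sigma\}$. As $L$ decreases along trajectories, those that start close enough never leave the neighborhood, and they have $p\to\sigma$. So there is a finite union of relatively open rational boxes that a trajectory enters if and only if $p\to\sigma$.

The flow is computable, so entry into these boxes can be detected by simulation. This gives the algorithm. It also shows that each stable basin is \emph{effectively open}, that is, a computably enumerable union of open rational boxes. Its volume can therefore be approximated from below. The finitely many volumes sum to one, so each is computable. The other basins are null. \qed

\subsection{A switching system that runs a counter machine}\label{sec:switch}

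A \emph{table} is a map $V:\{0,1\}^d\to\mathbb Z^d$ such that $V_k(\sigma)$ does not depend on $\sigma_k$. We read $\sigma$ as a sign pattern, with $1$ for positive. For $A\ge1$ and $\zeta\ge0$, put
\[
E(t)=A(t^{2/3}+\zeta t).
\]
Coordinate $k$ of a continuous path $y:[t_0,\infty)\to\R^d$ is \emph{settled} at time $t$ if $|y_k(t)|\ge E(t)$. The path \emph{follows $V$ with speed bound $C_0$} if the following hold for all $t_1<t_2$, where $s=t_2-t_1$.
\begin{itemize}
\item[(A)] $\|y(t_2)-y(t_1)\|\le C_0s+E(t_2)$.
\item[(B)] If all coordinates are settled on $[t_1,t_2]$ with signs $\sigma$, then $\|y(t_2)-y(t_1)-sV(\sigma)\|\le E(t_2)$.
\item[(C)] If all coordinates except possibly $k$ are settled on $[t_1,t_2]$ with signs given by $\sigma$, then $|y_k(t_2)-y_k(t_1)-sV_k(\sigma)|\le s/2+E(t_2)$.
\end{itemize}
The first two coordinates are the \emph{flags}. They are \emph{neutral} at time $t$ if $y_1\ge E(t)$ and $y_2\le-E(t)$.

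\begin{lemma}[\bf Simulation with errors]\label{lem:machine}
For each counter machine $M$ there are a table $V$ and vectors $y',y''\in\mathbb Z^d$ such that, for every $C_0$, some $C_1=C_1(M,C_0)$ has the following property. Let $t_0=(2b+1)R$, and assume
\begin{equation}\label{eq:small}
A\big((b+1)^2R^{-1/3}+\zeta N^3\big)\le1/C_1 .
\end{equation}
Let $y$ follow $V$ with speed bound $C_0$, and let $\|y(t_0)-R(y'+by'')\|\le1$.
\begin{itemize}
\item[(a)] If $M$ does not halt on $b$, the flags are always neutral, and some coordinate is unbounded above and below.
\item[(b)] If $M$ halts on $b$, there is $t_*\ge2t_0$ such that the flags are neutral until $t_*-C_1E(t_*)$. For $t\ge t_*$, both flags are at most $-(t-t_*)+C_1E(t)$ if $M$ accepts, and both are at least $(t-t_*)-C_1E(t)$ if $M$ rejects.
\item[(c)] Each interval $[t_0,t]$ is the union of a set of measure at most $C_1E(t)$ and at most $C_1\log t$ intervals on which all coordinates are settled.
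\end{itemize}
\end{lemma}

\begin{proof}
Implicit constants in this proof depend only on $M$ and $C_0$.

\paragraph{Registers and stages.}
We use a spare register $W$, a unit $U$, and a register $X_i$ for each counter. Between instructions, $W=0$ and a counter value $b_i$ is stored as $X_i\approx(2b_i+1)U$. A \emph{stage} $q$ starts with one register $\iota(q)$ at zero. It moves the registers with a velocity $v_q$ until a different register $P$ reaches zero. The pair $(q,P)$ determines the next stage $q'$, and $\iota(q')=P$.

Let $\Lambda=8\cdot20^{10}$, and write $\mathbf e_P$ for the unit vector of register $P$. Each instruction has its own stages. It first multiplies each $P\in\{U,X_1,\dots\}$ by $\Lambda$, using the velocity $\mathbf e_W-\mathbf e_P$ and then $\Lambda\mathbf e_P-\mathbf e_W$. Two more stages perform the instruction.
\begin{itemize}
\item A jump uses $\mathbf e_W-\mathbf e_U$ and then $\mathbf e_U-\mathbf e_W$.
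\item An increment uses $\mathbf e_W-\mathbf e_U+2\mathbf e_{X_i}$ and then $\mathbf e_U-\mathbf e_W$.
\item A test uses $\mathbf e_W-\mathbf e_U-2\mathbf e_{X_i}$. If $b_i>0$, then $U$ empties first, and $\mathbf e_U-\mathbf e_W$ completes the decrement. If $b_i=0$, then $X_i$ empties first, and $\mathbf e_U-\mathbf e_W+2\mathbf e_{X_i}$ undoes the motion.
\end{itemize}
An instruction thus runs through at most ten stages. Its last stage leads to the first stage of the target instruction, or to one of two terminal stages, $\mathrm{acc}$ and $\mathrm{rej}$.

\paragraph{The table.}
The coordinates of $y$ are the registers and one coordinate $Z_q$ for each stage. For each transition $(q,P,q')$ we prescribe velocities on four sign patterns, which the path traverses in four \emph{legs}.
\begin{center}\small
\begin{tabular}{llllll}
\toprule
Leg & Positive $Z$ & Negative register & Register velocity & $Z$ with velocity $+1$ & Ends at\\
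\midrule
run & $q$ & none & $v_q$ & $q$ & $P=0$\\
call & $q$ & $P$ & $v_{q,P}\,\mathbf e_P$ & $q,q'$ & $Z_{q'}=0$\\
release & $q,q'$ & $P$ & $0$ & $q'$ & $Z_q=0$\\
rewind & $q'$ & $P$ & $v_{q',P}\,\mathbf e_P$ & $q'$ & $P=0$\\
\bottomrule
\end{tabular}
\end{center}
All other $Z$ coordinates have velocity $-1$. If $q'$ is terminal, there is no rewind leg, and in the release pattern every coordinate moves away from zero at unit speed.

No pattern receives two different velocities, because $\iota(q')=P\ne\iota(q)$. Two listed patterns that differ in one coordinate are consecutive legs, and they give that coordinate the same velocity. So the prescription extends to a table: use the prescribed value of $V_k$ on each edge of the cube in direction $k$ that has a listed endpoint, and use $0$ on the other edges.

The flags are $y_1=-Z_{\mathrm{acc}}$ and $y_2=Z_{\mathrm{rej}}$. The point $R(y'+by'')$ has $W=0$, $U=R$ and $X_i=(2b_i+1)R$. It has $Z_q=R$ for the first stage and $Z_q=-R$ for all others.

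\paragraph{Following one leg.}
Let $y^1=y^0+sV(\sigma)$ with $s>0$, and let $y^0_k=y^1_{k'}=0$ for some $k\ne k'$. Suppose that all other entries of $y^0$ and $y^1$ have signs $\sigma$ and magnitude at least $\Gamma$. Suppose also that $\|y(t)-y^0\|\le D$ and $E(t+s)\le D$, and that $\Gamma/D$ exceeds a large constant. We claim that
\begin{equation}\label{eq:leg}
\|y(t+s')-y^0-s'V(\sigma)\|=O(D)\qquad(0\le s'\le s),
\end{equation}
and that all coordinates are settled except within $O(D)$ of the two ends.

By reflection, assume all signs are positive. Then $V_k(\sigma)\ge1$, $V_{k'}(\sigma)\le-1$ and $s=\Omega(\Gamma)$. For $s'\le10D$, property (A) gives \eqref{eq:leg} and keeps all coordinates other than $k$ settled. By (C), $y_k(t+10D)\ge-D+5D-D=3D$. From then on, as long as all coordinates are settled, (B) gives \eqref{eq:leg} and $y_k\ge2D$. On the ideal segment, coordinate $k'$ is at least $s-s'$, and the remaining coordinates are at least $\Gamma$. So no coordinate becomes unsettled before $s'=s-O(D)$. Property (A) covers the remaining time.

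\paragraph{The ideal execution of an instruction.}
Number the executed instructions $\ell=0,1,\dots$. Say that instruction $\ell$ \emph{starts correctly} at time $t_\ell$ if $|W|\le1$, only its first stage has positive $Z$, and
\begin{equation}\label{eq:inv}
\begin{gathered}
X_i=(2b_i+1+\varrho_i)U_\ell,\qquad |\varrho_i|\le\tfrac14,\qquad U_\ell\ge2^{\ell-1}R,\\
U_\ell/4\le|Z_q|\le2t_\ell\ \text{ for all }q,\qquad Y_\ell/(4\Lambda)\le t_\ell\le10\Lambda Y_\ell .
\end{gathered}
\end{equation}
Here $b_i$ are the current counter values, $U_\ell$ is the value of $U$, and $Y_\ell$ is the largest register. This holds for $\ell=0$.

Consider the ideal path that starts at $y(t_\ell)$, with $W$ set to zero, and traverses the legs at the exact velocities. It performs the instruction, multiplies $U$ by $\Lambda$, and leaves each $\varrho_i$ unchanged. Its final largest register lies in $[\Lambda Y_\ell/3,3\Lambda Y_\ell]$. Each run leg lasts between $U_\ell/4$ and $\Lambda Y_\ell$, and at its ends all nonzero registers are at least $U_\ell/4$.

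In every leg, each $Z$ coordinate other than one that ends the leg moves away from zero at unit speed. Hence the call and release legs last at least as long as the preceding run leg. The rewind leg lasts $|v_{q,P}|/v_{q',P}\in\{1,1/\Lambda\}$ times as long as the call leg. So every leg satisfies the margin condition above with $\Gamma=U_\ell/(4\Lambda)$. The last rewind leg lasts at least $3\Lambda U_\ell/8$, so at its end all $|Z_q|$ are at least this large.

The bound $|Z_q|\le2t$ persists along the ideal path. A call or release leg therefore at most triples the current time, and a rewind leg at most doubles it. The ideal execution ends between times $t_\ell+2Y_\ell$ and $18^{10}(t_\ell+10\Lambda Y_\ell)$.

\paragraph{The induction.}
Let $N_\ell=b+1+\ell$, or $N_\ell=1$ if there are no counters. Then $Y_\ell\le2N_\ell U_\ell$. During the instruction, $E$ is bounded by some $D_\ell=O(E(t_\ell))$, and
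\[
D_\ell/U_\ell=O\Big(AN_\ell\big((2^\ell R)^{-1/3}+\zeta\big)\Big).
\]
By \eqref{eq:small}, this ratio is as small as we like. Applying \eqref{eq:leg} at most forty times shows that $y$ stays within $O(D_\ell)$ of the ideal path.

Suppose that the target is not terminal. By (A) and (C), $W$ has a zero within $O(D_\ell)$ of the ideal end time. Call it $t_{\ell+1}$. We get $\Lambda Y_\ell/4\le Y_{\ell+1}\le4\Lambda Y_\ell$ and
\[
\frac{Y_{\ell+1}}{4\Lambda}\le Y_\ell\le t_{\ell+1}\le20^{10}\cdot20\Lambda Y_\ell\le10\Lambda Y_{\ell+1}.
\]
The bounds on $U$ and $Z_q$ in \eqref{eq:inv} also carry over. Each $\varrho_i$ changes by $O(N_\ell D_\ell/U_\ell)$. The initial value of $\varrho_i$ and all these changes add up to $O(A((b+1)^2R^{-1/3}+\zeta N^3))$, which is below $1/4$ for large $C_1$. So instruction $\ell+1$ starts correctly.

\paragraph{Conclusions.}
On the ideal paths, $Z_{\mathrm{acc}}$ and $Z_{\mathrm{rej}}$ are at most $-\Gamma$, except in a call to a terminal stage. The register $W$ takes values of both signs and of magnitude $\Omega(U_\ell)$ in each instruction. This gives (a).

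If $M$ halts, let $t_*$ be the ideal end time of the terminal call. During that call the corresponding $Z$ coordinate is $-(t_*-t)$ on the ideal path, which gives the first part of (b). The argument for the start of a leg shows, for some $D=O(E(t_*))$, that at time $t_1=t_*+10D$ all coordinates have the terminal signs and magnitude at least $3D$, with $E(t_1)\le D$. While they remain settled, (B) gives $|y_k(t)|\ge3D+(t-t_1)-E(t)$. This exceeds $E(t)$ because $E'\le1/2$. So they remain settled forever, and (b) follows.

Finally, $t_\ell=\Theta(Y_\ell)$ grows geometrically. So $O(\log t)$ instructions begin by time $t$, and the sum of their $D_\ell$ is $O(E(t))$. This gives (c).
\end{proof}

\subsection{A curriculum that realizes the table}\label{sec:curriculum}

Fix $M$ and its table $V$, and put $\lambda=\mu\Delta>0$. In this subsection, constants in $O(\cdot)$ depend only on $M,\Delta,\mu$. Constants written $c,C>0$, here and in the next subsection, may depend on the finished curriculum and on $\kappa$, and may change from line to line.

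\paragraph{A basis for tables.}
Let $J=2^d$, $M_0=20(d+4)$, and
\[
G(v)=\frac{4+v}{M_0+4+v}\in(0,1/20)\qquad(0\le v\le d).
\]
For $B\subseteq[d]$, write $\sigma(B)=\sum_{k\in B}\sigma_k$. The multilinear expansion of $\sigma\mapsto G(\sigma(B))$ involves only variables in $B$. Its top coefficient is the $|B|$-th finite difference of $G$ at $0$, which is nonzero. So these $J$ functions form a basis of the functions on $\{0,1\}^d$. Those with $k\notin B$ form a basis of the functions that do not depend on $\sigma_k$.

Write $\langle\beta,x\rangle=J^{-1}\sum_B\beta_Bx_B$ and $G_\sigma=(G(\sigma(B)))_B$. For small $\nu>0$, there is a unique $\beta^k\in\R^J$ with
\begin{equation}\label{eq:basis}
1+\langle\beta^k,G_\sigma\rangle=\sqrt{1+\nu V_k(\sigma)}\qquad\text{for all }\sigma,
\end{equation}
and $\beta^k_B=0$ whenever $k\in B$. Fix a rational $\nu$ so small that all $\|\beta^k\|\le1/8$. Let $C_1$ be the constant of Lemma~\ref{lem:machine} for $C_0=1/\nu$.

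\paragraph{Skills and tasks.}
There is a \emph{master} skill $h$, a skill $u$, and a \emph{feature} skill $f_B$ for each $B\subseteq[d]$. A \emph{control} is a pair $\alpha=(k,i)$, where either $i=f_B$ and $k\in B$, or $i=h$ and $k\in\{1,2\}$. Each control has its own \emph{reader} skill $r_\alpha$ and a vector $\beta_\alpha\in\R^J$ with $\|\beta_\alpha\|\le1/4$.

We choose rational parameters in this order: $\eps$ small, $\Pi$ large, and $\eta$ small. Put
\[
\delta=\eps^3,\qquad\phi=\eps^4,\qquad H(\omega)=\frac{\Pi}{20\Pi/19+\phi\omega}.
\]
The function $H$ is strictly decreasing on $[-1,1]$, and $H(0)=0.95$. The tasks are listed below, for all $B$, all controls $\alpha$, and all skills $i\neq h$ in the decay and trigger rows. The main skill receives the weight not given to the second skill. Frequencies are listed before normalization, which multiplies all $F_i$ by one positive constant.
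\begin{center}\small
\begin{tabular}{llllll}
\toprule
Type & Main skill & Second skill & Its weight & Frequency & AI skill\\
\midrule
practice & $f_B$ & none & & $M_0\phi$ & $1/2$\\
practice & $u$ & $f_B$ & $\delta$ & $1/(J\eps)$ & $1/2$\\
practice & $r_\alpha$ & $f_B$ & $\delta(1-2\beta_{\alpha B})$ & $1/J$ & $1/2$\\
practice & $r_\alpha$ & $u$ & $1/2$ & $4$ & $1/2$\\
control $\alpha=(k,i)$ & $r_\alpha$ & $i$ & $\eta$ & $\phi/\lambda$ & $1-\delta$\\
decay & $h$ & $i$ & $\eta$ & $\gamma_i/\lambda$ & $H(-1/2)$\\
decay & $h$ & none & & $\pi_*$ & $H(-1/2)$\\
trigger & $h$ & $i$ & $\eta$ & $\Pi/(n-1)$ & $H(1/2)$\\
\bottomrule
\end{tabular}
\end{center}
Here $\gamma_{f_B}=4\phi$, $\gamma_u=2\delta/\eps$ and $\gamma_{r_\alpha}=4\delta$. The number $\pi_*$ is set so that the decay tasks have total frequency $(\Pi/19-\phi)/\Delta$. We take $\Pi$ so large that:
\begin{itemize}
\item $H(1)$ and $H(-1)$ lie in $(0.9,0.99)$;
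\item every decay or trigger task has $\Delta\pi_j\ge4\phi$;
\item $\lambda\Pi/(n-1)$ is at least four times the total frequency of the practice and control tasks.
\end{itemize}
The \emph{nominal} value of $p_j$ is $1$ for decay tasks and $0$ for practice and trigger tasks. A state is \emph{quiet} if every task that is not a control has $|z_j|\ge K$, with the sign of its nominal value. The constant $K$ is large and is chosen after $\Pi$.

\paragraph{The forces.}
Write $x_i=1-\theta_i$ and $\hat x_i=x_i/\delta$. Abbreviate $x_{f_B}$ to $x_B$, and let $x=(x_B)_B$ have mean $\bar x$. Put
\[
e_u=\hat x_u+\bar x-2,\qquad e_\alpha=\hat x_{r_\alpha}-1-\langle\beta_\alpha,x\rangle,\qquad p(B)=\sum_{k\in B}p_{(k,f_B)}.
\]
First set $\eta=0$ in the formula for $F_i$, keeping the supports, and give all non-controls their nominal values. If $\hat x_u\le4$ and all $\hat x_{r_\alpha}\le4$, then for arbitrary delegation levels of the controls,
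\begin{equation}\label{eq:forces}
\begin{aligned}
F_{f_B}&=M_0\phi x_B-\phi(4+p(B))(1-x_B)+O(\delta^2/\eps)\\
&=\phi\big[(M_0+4+p(B))\big(x_B-G(p(B))\big)+O(\eps)\big],\\
F_u&=(\delta/\eps)(\hat x_u+\bar x)-2\delta/\eps+O(\delta)=(\delta/\eps)\big[e_u+O(\eps)\big],\\
F_{r_\alpha}&=\delta\big(\hat x_{r_\alpha}+\bar x-2\langle\beta_\alpha,x\rangle\big)+\delta(\hat x_{r_\alpha}+\hat x_u)-4\delta+O(\phi)
=\delta\big[2e_\alpha+e_u+O(\eps)\big].
\end{aligned}
\end{equation}
For $\eta=0$ and arbitrary $p$, writing $\omega=p_{(1,h)}+p_{(2,h)}-1$,
\begin{equation}\label{eq:master}
F_h=\Pi\Big(1-\frac{\theta_h}{H(\omega)}\Big)+(x_h+\Delta\theta_h)\Big(\sum_{j\text{ decay}}\pi_j(1-p_j)-\sum_{j\text{ trigger}}\pi_jp_j\Big).
\end{equation}
Once $\eps$ and $\Pi$ are fixed, taking $\eta$ and $\zeta$ small and $K$ large changes the forces by as little as we like, uniformly in the $\beta_\alpha$. So \eqref{eq:forces} holds in quiet states for every curriculum within $\zeta$ of ours, and \eqref{eq:master} holds up to an arbitrarily small error.

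\paragraph{An invariant region.}
For a large constant $C_2=O(1)$, let $\mathcal T\subset(0,1)^n$ be the polytope
\[
G(0)/2\le x_B\le1/10,\qquad|e_u|\le C_2\eps,\qquad|e_\alpha|\le C_2\eps,\qquad0.9\le\theta_h\le0.99 .
\]
The skills cannot leave $\mathcal T$ while the state is quiet. For $x_B$ and $\theta_h$ this follows from the signs of the forces. On $\mathcal T$ we have $\dot x_B=O(\eps\delta)$, while $\theta_u\hat x_u$ and $\theta_{r_\alpha}\hat x_{r_\alpha}$ are at least $1/2$. Hence
\[
\dot e_u=-\theta_u\hat x_u(\delta/\eps)\big[e_u+O(\eps)\big],\qquad
\dot e_\alpha=-\theta_{r_\alpha}\hat x_{r_\alpha}\delta\big[2e_\alpha+e_u+O(\eps)\big],
\]
with constants independent of $C_2$. The field therefore points inward on the remaining faces too. On $\mathcal T$, the error of a control task is
\begin{equation}\label{eq:read}
1-s_\alpha=\delta\big(1+\langle\beta_\alpha,x\rangle+O(\eps)\big).
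\end{equation}

\paragraph{Exact velocities.}
For $\sigma\in\{0,1\}^d$, let $p^\sigma$ give each control $(k,i)$ the value $\sigma_k$ and all other tasks their nominal values. With $p$ frozen at $p^\sigma$, the compact convex set $\mathcal T$ is invariant, so it contains an equilibrium $\theta^\sigma$. Every skill is used by a decay task and $\mu>0$, so $\Phi(\cdot,p^\sigma)$ is a strictly convex quadratic. Thus $\theta^\sigma$ is its unique critical point, and it is a continuous rational function of $\beta=(\beta_\alpha)_\alpha$.

By \eqref{eq:forces} and \eqref{eq:read},
\[
(1-s_\alpha(\theta^\sigma))/\delta=1+\langle\beta_\alpha,G_\sigma\rangle+\rho_\alpha(\beta)_\sigma,
\]
where $\rho_\alpha(\beta)\in\R^J$ is continuous in $\beta$ and is $O(\eps)$. Let $\mathbf G$ be the invertible linear map $v\mapsto(\langle v,G_\sigma\rangle)_\sigma$. For small $\eps$, the map
\[
\beta\mapsto\big(\beta^k-\mathbf G^{-1}\rho_{(k,i)}(\beta)\big)_{(k,i)}
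\]
sends the cube $\|\beta\|\le1/4$ into itself. By Brouwer's theorem it has a fixed point. The fixed points form a semialgebraic set defined over the real algebraic numbers, so by the Tarski--Seidenberg transfer principle one of them is algebraic. We fix such a $\beta$, which completes the curriculum $\mathcal C$. It satisfies $\beta_{(k,i)}=\beta^k+O(\eps)$ and, by \eqref{eq:basis}, the exact identities
\[
(1-s_{(k,i)}(\theta^\sigma))^2=\delta^2\big(1+\nu V_k(\sigma)\big).
\]

From now on we multiply time by $\kappa\nu\delta^2$. Let $\Psi_\alpha(\theta)$ denote the drift of control $\alpha$ in these units. For $\mathcal C$ we have $\Psi_{(k,i)}(\theta^\sigma)=V_k(\sigma)$. For every curriculum within $\zeta$ of $\mathcal C$, \eqref{eq:read} gives
\begin{equation}\label{eq:drift}
\Psi_{(k,i)}=\big((1+\langle\beta^k,x\rangle)^2-1\big)/\nu+O(\eps)\qquad\text{on }\mathcal T .
\end{equation}
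The constant in \eqref{eq:drift} does not depend on $\eps$, and neither does $C_1$. So, for small $\eps$, we have on $\mathcal T$
\begin{equation}\label{eq:copies}
|\Psi_\alpha|\le1/\nu,\qquad|\Psi_{(k,i)}-\Psi_{(k,i')}|\le1/(6C_1).
\end{equation}

\begin{lemma}[\bf Tracking]\label{lem:track}
Consider a curriculum within $\zeta$ of $\mathcal C$, with $\zeta$ small. Let $t_1^{2/3}\ge K$, let $\theta\in\mathcal T$ on $[t_1,t_2]$, and put $s=t_2-t_1$. Call task $j$ \emph{pinned} if, throughout this interval, $|z_j(t)|\ge t^{2/3}$ with the sign given by $p^\sigma_j$, or $p_j=p_j^\sigma$.
\begin{itemize}
\item[(a)] If all tasks are pinned, then $\int_{t_1}^{t_2}|\Psi_{(k,i)}-V_k(\sigma)|\,dt\le C(1+\zeta s)$ for every control $(k,i)$.
\item[(b)] If all tasks are pinned except possibly the controls with first index $k$, then these controls satisfy $\int_{t_1}^{t_2}|\Psi_{(k,i)}-V_k(\sigma)|\,dt\le C+s/2$.
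\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $\mathcal D=\sum_i\mathrm{KL}(\mathrm{Bern}(\theta_i^\sigma)\,\|\,\mathrm{Bern}(\theta_i))$. On $\mathcal T$ this is comparable to $\|\theta-\theta^\sigma\|^2$. Its derivative is a positive constant times $\sum_i(\theta_i-\theta_i^\sigma)F_i$. Strong convexity of $\Phi(\cdot,p^\sigma)$ gives
\[
\dot{\mathcal D}\le-c\,\mathcal D+C\big(e^{-t^{2/3}}+\zeta\big)\sqrt{\mathcal D}.
\]
Hence $\int\sqrt{\mathcal D}\le C(1+\zeta s)$. Since $|\Psi_{(k,i)}-V_k(\sigma)|\le C(\sqrt{\mathcal D}+\zeta)$, this proves (a).

For (b), if $k\notin B$ then $p(B)=\sigma(B)+O(\eps)$. By \eqref{eq:forces}, after time at most $C$ we have $x_B=G(\sigma(B))+O(\eps)$. The vector $\beta^k$ is supported on these $B$. So \eqref{eq:basis} and \eqref{eq:drift} give $\Psi_{(k,i)}=V_k(\sigma)+O(\eps)$ from then on.
\end{proof}

\paragraph{The master skill.}
Call $(1,h)$ and $(2,h)$ the \emph{flag controls}. Equation \eqref{eq:master} gives three facts.
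\begin{itemize}
\item[(H$_0$)] While the state is quiet, $z_{(1,h)}\ge K$ and $z_{(2,h)}\le-K$, the skill $\theta_h$ cannot leave the interval $I=[H(1/4),H(-1/4)]$.
\item[(H$_+$)] Suppose all triggers have $z\le-K$. If both flag controls have $z\le-K$, or some decay task has $z\le0$, then $F_h\ge c$ whenever $\theta_h\le H(-3/4)$.
\item[(H$_-$)] Suppose all decay tasks have $z\ge K$. If both flag controls have $z\ge K$, or some trigger has $z\ge0$, then $F_h\le-c$ whenever $\theta_h\ge H(3/4)$.
\end{itemize}
Indeed, the conditions on the flag controls make $\omega$ close to $0$, $-1$ and $1$, respectively. A decay task with $z\le0$ adds at least $\Delta\theta_h\pi_j/2\ge2\phi\theta_h$ to $F_h$, which is at least the effect of moving $\omega$ from $1$ to $-1$. A trigger with $z\ge0$ subtracts at least as much.

Decay and trigger tasks have scores arbitrarily close to $\theta_h$. So when $\theta_h\in I$, their drifts have magnitude at least $c$ and point toward their nominal values. All of them have drift at most $-c$ when $\theta_h\ge H(-3/4)$, and at least $c$ when $\theta_h\le H(3/4)$. A practice task has drift at most $-c$ whenever its skills are at least $0.9$.

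\subsection{Proof of Theorem \ref{thm:simulation}: from computation to mastery or collapse}\label{sec:run}

\paragraph{Initial states.}
Let $\Theta_0$ be an open rational box inside $\mathcal T\cap\{\theta_h\in I\}$. Shift the rescaled time so that it starts at $t_0=(2b+1)R$. Each control $(k,i)$ starts within $1$ of the $k$-th entry of $R(y'+by'')$. Each other task starts within $1$ of $\pm t_0$, with its nominal sign. This defines $z'$ and $z''$.

Below we fix $A\ge2$, depending only on $\mathcal C$, $\kappa$ and $C_1$, and then take $C_M$ large. This ensures \eqref{eq:small}, $\|\xi\|\le t^{2/3}$ and $t^{2/3}\ge K$. It also makes $\zeta$, $E(t)/t$ and $E'(t)$ as small as we like.

\paragraph{The controls run the machine.}
Let $\tau\le\infty$ be the first time at which a non-control has $|z_j|\le E(t)$, or two controls with the same first index have log-odds differing by $E(t)/2$. Until $\tau$ the state is quiet, so $\theta\in\mathcal T$. Put $y_k=z_{(k,f_{\{k\}})}$. If $y_k$ is settled before $\tau$, then every control $(k,i)$ has the same sign and magnitude at least $E(t)/2\ge t^{2/3}$.

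To apply Lemma~\ref{lem:machine}, extend $y$ beyond $\tau$ by an auxiliary system. In its skill equation, non-controls take their nominal values, and each control $(k,i)$ takes the value $p_{(k,f_{\{k\}})}$. The skills then stay in $\mathcal T$ forever. By \eqref{eq:copies} and Lemma~\ref{lem:track}, the extended path follows $V$ with speed bound $1/\nu$ if $A$ is large. So Lemma~\ref{lem:machine} applies, and its conclusions describe the true system up to $\tau$.

We next bound the difference between two controls with the same first index. Split $[t_0,t]$ as in Lemma~\ref{lem:machine}(c). Use Lemma~\ref{lem:track}(a) on the settled intervals and \eqref{eq:copies} on the rest. For $t\le\tau$ and large $A$,
\[
|z_{(k,i)}(t)-z_{(k,i')}(t)|\le2+2t^{2/3}+C(C_1\log t+\zeta t)+E(t)/6\le E(t)/3 .
\]
Hence, if $\tau$ is finite, some non-control has $|z_j(\tau)|=E(\tau)$.

\paragraph{Before the machine halts.}
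As long as $t\le\tau$ and the flags have been neutral, (H$_0$) keeps $\theta_h$ in $I$. Every non-control then drifts toward its nominal value, so
\begin{equation}\label{eq:windup}
|z_j(t)|\ge t_0-1+c(t-t_0)-t^{2/3}\ge ct/2>E(t),
\end{equation}
where we take $c\le1/2$. If $M$ does not halt, it follows that $\tau=\infty$ and $\theta\in\mathcal T$ forever. Together with Lemma~\ref{lem:machine}(a), this proves the claims for that case.

If $M$ halts, \eqref{eq:windup} holds until $t_*-C_1E(t_*)$. All drifts are bounded, so $\tau\ge(1+c)t_*$.

\paragraph{Acceptance moves the master skill for good.}
Suppose that $M$ accepts. From time $t_*+CE(t_*)$ until $\tau$, both flag controls have $z\le-K$. By (H$_+$), after a further bounded time we have $\theta_h\ge H(-3/4)$ until $\tau$. During this period all non-controls have drift at most $-c$. So $\tau$ is finite, all practice and trigger tasks have $z(\tau)\le-c\tau$, and some decay task $j$ has $z_j(\tau)=E(\tau)$.

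Since $\tau\ge(1+c)t_*$, Lemma~\ref{lem:machine}(b) shows that both flag controls have $z(\tau)\le-c\tau$. Drifts are bounded, so these log-odds stay below $-K$ on $[\tau,(1+c')\tau]$ for a constant $c'>0$.

We claim that $\theta_h\ge H(-3/4)$ for all $t\ge\tau$. As long as this inequality holds, the triggers keep $z\le-K$, and
\[
z_j(t)\le E(\tau)-c(t-\tau)+2t^{2/3}.
\]
The right side is negative for $t\ge(1+c')\tau$. So the hypothesis of (H$_+$) holds at a first exit time, through the flag controls or through task $j$. It gives $\dot\theta_h>0$ there, which rules out the exit. The claim follows, and all decay and trigger tasks have $p\to0$.

\paragraph{Acceptance leads to mastery.}
Consider the region where $x_B\le1/10$, $\hat x_u\le4$ and $\hat x_{r_\alpha}\le4$ for all $B$ and $\alpha$. It contains $\theta(\tau)$. Lowering the delegation level of a decay task only raises the forces. So, while the practice tasks keep $z\le-K$, the expressions in \eqref{eq:forces} are lower bounds. They are positive on the respective faces of the region, so the skills stay in it. Inside it, the practice tasks have drift at most $-c$. Therefore the skills never leave the region, all skills stay at least $0.9$, and all practice tasks have $p\to0$.

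In the limit only the controls cause decay, and their frequencies are $O(\phi)$. Hence
\[
F_{r_\alpha}\ge\delta\big(\hat x_{r_\alpha}-O(\eps)\big)-o(1),
\]
and $\limsup\hat x_{r_\alpha}=O(\eps)$. Each control eventually has error below $\delta/2$, and so has drift at most $-c$. Thus $p\to\mathbf0$. Finally, $F_i\ge cx_i-o(1)$ for every $i$, which gives $\theta\to\mathbf1$.

\paragraph{Rejection leads to collapse.}
Suppose that $M$ rejects. We repeat the argument for the master skill with (H$_-$). Shortly after $t_*$ we have $\theta_h\le H(3/4)$, so decay and trigger tasks have drift at least $c$. At the finite time $\tau$, some trigger has $z=-E(\tau)$, while the decay tasks and both flag controls have $z\ge c\tau$. The flag controls maintain the hypothesis of (H$_-$) until that trigger becomes positive, and the trigger maintains it afterwards. So $\theta_h\le H(3/4)$ forever, and all decay and trigger tasks have $p\to1$.

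Every skill is used by a trigger. If $\pi_0$ is the total frequency of the practice and control tasks, then for $\mathcal C$,
\[
F_i\le\pi_0-\frac{\lambda\Pi}{n-1}\,\theta_i+o(1).
\]
By the choice of $\Pi$, this gives $\limsup\theta_i\le1/4$. For curricula within $\zeta$ of $\mathcal C$, it gives $\limsup\theta_i\le1/3$. Every AI skill exceeds $0.4$, so $p\to\mathbf1$. Then $F_i\le-c\theta_i+o(1)$, and $\theta\to\mathbf0$. \qed

\subsection{Proof of Theorem \ref{thm:hard}: limits of prediction}

For (i), apply Theorem~\ref{thm:simulation} to the machine with no counters and one instruction that jumps to itself. Here $N=1$, so a fixed $\zeta>0$ is allowed.

For the other parts, let $M$ simulate a universal Turing machine with polynomial space overhead. Two counters store the halves of the tape in positional notation, and the third is used for arithmetic \cite{Minsky,FMR}. A halting computation in space $S$ then takes $2^{O(S)}$ instructions. The sets of accepted and rejected inputs of $M$ are not separated by any decidable set. In particular, the rejected set is undecidable. Let $\mathcal C$ be the curriculum for $M$.

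\paragraph{Part (ii).}
From $b$ we can compute an admissible integer $R$ and a rational point of $\mathcal Q(b,R)$. An algorithm as in (ii) would therefore separate the accepted inputs from the rejected ones.

\paragraph{Part (iii).}
Choose a rational $\theta^\circ\in(0,\min_ja_j)$, and then a rational $p^\circ<1$ close to $1$. Consider the box where all $\theta_i<\theta^\circ$ and all $p_j>p^\circ$. In it every drift is at least a positive constant, and $F_i<0$ on the face $\theta_i=\theta^\circ$. So the box is invariant, and all its points collapse. As in Section~\ref{sec:potential}, the collapse basin $\mathcal B$ is effectively open.

Suppose that its volume were computable. For a rational box $Q$, both $\operatorname{vol}(\mathcal B\cap Q)$ and $\operatorname{vol}(\mathcal B\setminus\overline Q)$ can be approximated from below, uniformly in $Q$. They sum to $\operatorname{vol}(\mathcal B)$, so both would be computable. For an open rational box $Q\subset\mathcal Q(b,R)$, the first equals $\operatorname{vol}(Q)$ if $M$ rejects $b$, and equals $0$ otherwise. This would decide the rejected set.

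\paragraph{Part (iv).}
For a Brownian motion $\xi$, the quantity $\sup_t\|\xi(t)\|/(R+t)^{2/3}$ tends to $0$ almost surely as $R\to\infty$. So for all $R$ above a fixed constant, the disturbance bound of Theorem~\ref{thm:simulation} holds with probability at least $0.99$. The probability of collapse is then at least $0.99$ if $M$ rejects $b$, and at most $0.01$ otherwise. An approximation to within $0.48$ would decide the rejected set.

\paragraph{Part (v).}
Encode an instance of a PSPACE-complete problem as an input $b$ with polynomially many bits. The machine halts on $b$, and $N\le2^{\mathrm{poly}}$. Choose an admissible integer $R$ with polynomially many bits, and a polynomially bounded $L$ with $2^{-L}N^3\le1/C_M$. By Theorem~\ref{thm:simulation}, the instance with $z^0=R(z'+bz'')$ satisfies the promise, and its outcome is mastery exactly when $M$ accepts. \qed

\section{Conclusion, limitations, and future work}

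With task-by-task reliance, the predictability of the delegation loop depends on a modeling choice that is invisible with one skill. Forgetting that acts through task scores gives a gradient flow. Any positive share of forgetting that acts on individual skills allows universal computation, already with two skills per task. A general method for predicting deskilling must therefore restrict the forgetting law or the curriculum.

The negative results do not describe typical learners. Our curricula have size exponential in the description of the machine, their frequencies span many scales, and their initial delegation levels are extremely close to $0$ or $1$. They use AI skill that varies across tasks. They also use the convention, taken from the two-skill model of \cite{HV}, that a skill's decay rate does not shrink with its weight in the delegated task.

Undecidability uses exact parameters, including exact ties between learner and AI that give the zero entries of the table. The computability statement in Theorem~\ref{thm:convergence} excludes such ties, although its convergence statement does not. For perturbed parameters we prove only nonconvergence and PSPACE-hardness.

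It remains open whether hardness persists when AI skill is the same on all tasks, or when decay is proportional to weight. We also do not know the smallest curriculum that fails to converge, or whether random curricula usually converge.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.
\bibitem{AFP} G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
\bibitem{AMP} E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.}, 138:35--65, 1995.
\bibitem{Bastani} H. Bastani et al. Generative AI without guardrails can harm learning: Evidence from high school mathematics. \emph{Proc. Natl. Acad. Sci. USA}, 122, 2025.
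\bibitem{DellAcqua} F. Dell'Acqua et al. Navigating the jagged technological frontier. Harvard Business School Working Paper 24-013, 2023.
\bibitem{FMR} P. C. Fischer, A. R. Meyer, and A. L. Rosenberg. Counter machines and counter languages. \emph{Math. Systems Theory}, 2:265--283, 1968.
\bibitem{Frigerio} G. Frigerio, S. Caruso, G. Livan, and V. Latora. Modeling the coevolution of human skills and AI adoption. arXiv:2610.24794, 2026.
\bibitem{GH} A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games Econom. Behav.}, 11:279--303, 1995.
\bibitem{GZ} D. S. Gra\c{c}a and N. Zhong. Robust non-computability of dynamical systems and computability of robust dynamical systems. arXiv:2305.14448, 2023.
\bibitem{Hirota} D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
\bibitem{HV} L. Huang and N. K. Vishnoi. Path dependence under adaptive AI delegation. arXiv:2603.02950, 2026.
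\bibitem{Krakauer} D. C. Krakauer. Competitive and complementary tools. arXiv:2607.18460, 2026.
\bibitem{Lambiotte} R. Lambiotte. Skill erosion, individual memory and the reversibility of AI adoption. arXiv:2611.04886, 2026.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem{Minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Park} J. Park, M. Kim, and S. Han. The enrichment paradox: critical capability thresholds and irreversible dependency in human-AI symbiosis. arXiv:2603.24391, 2026.
\bibitem{RW} R. A. Rescorla and A. R. Wagner. A theory of Pavlovian conditioning: Variations in the effectiveness of reinforcement and nonreinforcement. In \emph{Classical Conditioning II}, pages 64--99, 1972.
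\bibitem{Waterfall} The Waterfall Model. Esolang wiki, \url{https://esolangs.org/wiki/The_Waterfall_Model}.
\end{thebibliography}

\end{document}
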